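# Cancelling the Control Error by Local Mesh Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract** — We ask how small the error in the optimal control can be on the best mesh with $N$ cells. The setting is linear-quadratic control of the Poisson equation in dimension $d=2,3$, with $n$ control parameters and finitely many measurements, discretized by tensor-product elements with hanging nodes. Known results bound products of energy errors and give algebraic rates. We assume local smoothness and that an explicit error density changes sign in every direction. Then the best control error is $O(\exp(-cN^{1/(d+1)}))$ for each fixed polynomial degree. For multilinear elements, under a further condition on the sources, it is $O(\exp(-cN/n))$. The latter bound is sharp up to $c$ for almost all data in an explicit family. The construction uses the exact solution, so the results concern mesh size and not computational work.

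**Keywords:** Finite elements, Optimal control, Error cancellation, Exponential convergence

## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain whose closure is a union of cubes of the integer lattice. Put $V=H_0^1(\Omega)$ and $a(u,v)=(\nabla u,\nabla v)$. We are given $f\in V^*$, bounded linear maps $B:\mathbb R^n\to V^*$ and $C:V\to\mathbb R^m$, a target $b\in\mathbb R^m$, a number $\alpha\ge0$, and a nonempty closed convex set $Q_{ad}\subset\mathbb R^n$. The control problem is

$$\min_{q\in Q_{ad}}\ \tfrac12|Cu-b|^2+\tfrac\alpha2|q|^2\quad\text{subject to}\quad a(u,v)=\langle f+Bq,v\rangle\quad\forall v\in V. \tag{1.1}$$

A *mesh* $\mathcal T$ is a finite partition of $\overline\Omega$ into closed dyadic cubes, such that the sides of two cells with a common point differ by a factor of at most two. For fixed $k\ge1$, the space $V_{\mathcal T}\subset V$ consists of the functions which belong cellwise to $\mathbb Q_k$, the polynomials of degree at most $k$ in each variable. Replacing $V$ by $V_{\mathcal T}$ in (1.1) defines the discrete control $q_{\mathcal T}$.

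Becker [1] represents the squared control error by weighted residuals. Their local contributions can have either sign, and his algorithm marks by their absolute values [1, (5.4)]. He leaves open the proof of an optimal speed of convergence in the number of unknowns. We ask a question which comes before that one: what is the optimal speed for the control error itself? That is, we study

$$\mathcal E_N:=\min\{|q-q_{\mathcal T}|:\ \mathcal T\in\mathbb T,\ \#\mathcal T\le N\}, \tag{1.2}$$

where $\mathbb T$ contains all meshes that refine a fixed, sufficiently fine uniform mesh.

The expected answer is $N^{-2k/d}$, and for some problems nothing better is possible (Example 6.1). If the local contributions can have both signs, in the sense of hypothesis (H2) below, then $\mathcal E_N$ decays faster than every power of $N$. Section 3 describes the refinement procedure. For $k=1$ and under the source condition (H3), Section 4 proves $\mathcal E_N=O(e^{-cN/n})$ with $c=c(d)>0$. Section 5 proves $\mathcal E_N=O(\exp(-cN^{1/(d+1)}))$ for every $k$, without (H3). Section 6 shows that, for nondegenerate unconstrained problems and almost all data, $\mathcal E_N\ge5^{-N/n}$ for large $N$.

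The theory of goal-oriented adaptivity proves optimal rates for a product of primal and dual energy estimators, see [11,3,7], and [2] for several goals. The closest work on (1.1) is by Becker, Innerberger and Praetorius [4], on simplicial meshes. They obtain the sum of the two energy rates for the control error. They point out that this is optimality for an upper bound, and that in general no higher rate can be expected [4, Remark 15]. On our meshes, and for locally smooth functions which are not polynomials, such a product never decays faster than $N^{-2k/d}$ (Lemma 6.1).

Cancellation of signed contributions is often observed, and it is used in [5] to choose time discretizations. We know of no earlier result which determines how much it can yield. Our proofs use three classical tools: the orthogonality of Gauss–Lobatto interpolation errors [10], local energy estimates [12,6], and Campanato's iteration [8].

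### 1.1. Notation.

We write $\|\cdot\|_E$ for the $L^2(E)$ norm and $|v|_{k+1,E}$ for the maximum on $E$ of the derivatives of order $k+1$. A cube $K$ has side $h_K$ and centre $x_K$, and $sK$ is its concentric dilation. The operator $A:V\to V^*$ is induced by $a$, and $\Pi_{\mathcal T}$ is the Ritz projection onto $V_{\mathcal T}$. Constants hidden in $\lesssim$ do not depend on the mesh or on the parameters $h,\Theta,L,M$ of Section 3.

## 2. HYPOTHESES AND STRUCTURE OF THE CONTROL ERROR

Let $G=CA^{-1}B$ and $G_{\mathcal T}=C\Pi_{\mathcal T}A^{-1}B$. As in [1], we assume

$$G^TG+\alpha I\ge\gamma I\quad\text{for some }\gamma>0. \tag{H1}$$

We choose the initial mesh so fine that $G_{\mathcal T}^TG_{\mathcal T}+\alpha I\ge\frac\gamma2I$ for all $\mathcal T\in\mathbb T$. If $G$ is injective, we also require $|G_{\mathcal T}p|\ge\frac12|Gp|$.

Let $(q,u)$ solve (1.1). For $\tau\in\mathbb R^m$ and $p\in\mathbb R^n$ set

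$$\zeta_\tau=A^{-1}C^*\tau,\qquad z=\zeta_{Cu-b},\qquad w(p)=A^{-1}Bp,\qquad y(p)=\zeta_{Gp}.$$

Thus $z$ is the adjoint state. The weights $\delta u$ and $\delta z$ of [1] are $w(p)$ and $y(p)$ for $p=q_{\mathcal T}-q$.

Let $\mathcal F$ be the finite-dimensional space spanned by $A^{-1}f$, all $w(p)$ and all $\zeta_\tau$. A symmetric bilinear form $\Gamma$ on $\mathcal F$ is measured by $\|\Gamma\|=\max|\Gamma(v,v)|$, taken over unit vectors. We define $\Gamma(v,\zeta)\in\mathbb R^m$ by $\Gamma(v,\zeta)\cdot\tau=\Gamma(v,\zeta_\tau)$, and $\Phi(\Gamma)\in\mathbb R^n$ by

$$\Phi(\Gamma)\cdot p=\Gamma(u,y(p))+\Gamma(z,w(p))-\Gamma(u,\zeta)\cdot\Gamma(w(p),\zeta).$$

Finally we put

$$\Gamma_{\mathcal T}(v,v')=a(v-\Pi_{\mathcal T}v,\,v'-\Pi_{\mathcal T}v'),\qquad F(\mathcal T)=\Phi(\Gamma_{\mathcal T}).$$

The form $\Gamma_{\mathcal T}$ is nonnegative and decreases under refinement.

**Proposition 2.1.** *Under (H1), $|q-q_{\mathcal T}|\le\frac2\gamma|F(\mathcal T)|$ for all $\mathcal T\in\mathbb T$. If $Q_{ad}=\mathbb R^n$, then*

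$$(G_{\mathcal T}^TG_{\mathcal T}+\alpha I)(q_{\mathcal T}-q)=F(\mathcal T). \tag{2.1}$$

**Proof.** Galerkin orthogonality gives $C\Pi_{\mathcal T}v=Cv-\Gamma_{\mathcal T}(v,\zeta)$. Hence the reduced functionals $j$ and $j_{\mathcal T}$ satisfy

$$j_{\mathcal T}'(q)(p)=\big(Cu-b-\Gamma_{\mathcal T}(u,\zeta)\big)\cdot\big(Gp-\Gamma_{\mathcal T}(w(p),\zeta)\big)+\alpha q\cdot p=j'(q)(p)-F(\mathcal T)\cdot p.$$

This implies (2.1). In general, with $p=q_{\mathcal T}-q$, the two variational inequalities yield $\frac\gamma2|p|^2\le j_{\mathcal T}'(q_{\mathcal T})(p)-j_{\mathcal T}'(q)(p)\le F(\mathcal T)\cdot p$. $\square$

Throughout we assume that $\mathcal F\subset C^{k+1}(U)$ for some nonempty open set $U\subset\Omega$. No regularity is needed elsewhere. For $x\in U$ define

$$\beta_x(v,v')=c_k\sum_{i=1}^d\partial_i^{k+1}v(x)\,\partial_i^{k+1}v'(x),\qquad\sigma_x(v,v')=\Delta v(x)\,\Delta v'(x),$$

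where $c_k=\frac1{2k+1}\big(\frac{k!}{(2k)!}\big)^2$. The *error density* is $\mu(x)=\Phi'(0)\beta_x$, and the *source density* is $\lambda(x)=\Phi'(0)\sigma_x$. Explicitly,

$$\mu(x)\cdot p=\beta_x(u,y(p))+\beta_x(z,w(p)),\qquad\lambda\cdot p=(f+Bq)\,C^*Gp+C^*(Cu-b)\,Bp.$$

Our main hypothesis is:

$$\text{for every }p\ne0\text{ there is }x\in U\text{ with }\mu(x)\cdot p>0. \tag{H2}$$

For $n=1$ this says that $\mu$ changes sign. In Section 4 we also assume:

$$\text{the vectors }\lambda(x),\ x\in U,\text{ span }\mathbb R^n. \tag{H3}$$

This requires some overlap of sources and measurements. By compactness of the unit sphere, finitely many points $x$ suffice in (H2). Both hypotheses therefore survive small perturbations of $\mu$ and $\lambda$.

**Example 2.1.** Let $k=1$, and let $f$, $Bp$ and $C^*\tau$ be Hölder continuous on $\overline\Omega$. Then the functions in $\mathcal F$ are $C^2$ up to the flat parts of $\partial\Omega$ [9]. Their tangential derivatives vanish there, so that $\mu=\lambda/12$. Hence (H2) and (H3) hold with $U=\Omega$ if, for each $p\ne0$, the function $\lambda\cdot p$ is positive somewhere on a flat part of the boundary.

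**Example 2.2.** Let $k=1$, $\Omega=(0,1)^d$, $m=n$, $Q_{ad}=\mathbb R^n$, and

$$Bp=C^*p=\sum_{l=1}^np_l\cos(l\pi x_1),\qquad f=1,\qquad b=CA^{-1}f.$$

Then $G$ is positive definite, $q=0$ and $z=0$. For $p\ne0$, the function $\lambda\cdot p=\sum_l(Gp)_l\cos(l\pi x_1)$ is nonzero and has mean zero on the face $x_2=0$. So (H1)–(H3) hold for every $n$.

We end this section with two facts on interpolation. Let $I_K$ be the $\mathbb Q_k$ interpolation at the tensor Gauss–Lobatto nodes of $K$.

First, let $\pi$ be a polynomial of total degree $k+1$. Its only monomials outside $\mathbb Q_k$ are the $x_i^{k+1}$. Thus $\partial_i(\pi-I_K\pi)$ is a multiple of the Legendre polynomial of degree $k$ in $x_i$, and

$$\nabla(\pi-I_K\pi)\perp\nabla\mathbb Q_k\ \text{ in }L^2(K),\qquad\|\nabla(\pi-I_K\pi)\|_K^2=h_K^{2k}|K|\,\beta(\pi,\pi). \tag{2.2}$$

By Taylor expansion, both $\|\nabla(v-I_Kv)\|_K^2$ and $\min_{\varphi\in\mathbb Q_k}\|\nabla(v-\varphi)\|_K^2$ are equal to

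$$h_K^{2k}|K|\big(\beta_{x_K}(v,v)+o(1)\big)\qquad(h_K\to0), \tag{2.3}$$

uniformly for unit vectors $v\in\mathcal F$ and for $K$ in a compact subset of $U$.

Second, we define a global interpolant $Iv$ on a mesh. To a node $x$ of a cell $K'$ we assign the value $(I_Kv)(x)$ if $x$ lies in a larger cell $K$, and $v(x)$ otherwise. In the first case, the common face of $K$ and the parent of $K'$ touches no cell larger than $K$. Hence $Iv|_K=I_Kv$ on that face, and $Iv$ is continuous.

On a cell $K$, the interpolant depends only on the values of $v$ in the union $\tilde K$ of the cells touching $K$. It is stable in the maximum norm and reproduces continuous piecewise $\mathbb Q_k$ functions. Up to scaling there are finitely many patch shapes. So the usual local error estimates hold for $C^{k+1}$ functions and, since $d\le3$, for $H^2$ functions.

## 3. REFINEMENT ACCORDING TO SIGNS

We first concentrate the error on a set $D$ where positive and negative contributions almost balance. We then prepare places for refinement on all scales, and use them to remove the remaining error digit by digit.

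**Lemma 3.1.** *Let $D\subset U$ be a finite union of dyadic cubes. For small dyadic $h$ there is a mesh $\mathcal T^h$ with cells of side at most $h$, and of side exactly $h$ in $D$, such that*

$$h^{-2k}\,\Gamma_{\mathcal T}\to\int_D\beta_x\,dx\qquad(h\to0).$$

*This holds uniformly over all refinements $\mathcal T$ of $\mathcal T^h$ which subdivide at most a fixed number of its cells, to any depth.*

**Proof.** Surround $D$ successively by single layers of cells of side $h/2,h/4,\dots,2^{-i_*}h$. Fill the rest of $\Omega$ with cells of side $2^{-i_*}h$. This is a mesh, and the layers lie within distance $O(h)$ of $D$. The lower bound for $\Gamma_{\mathcal T}(v,v)$ follows by summing (2.3) over the unrefined cells of $D$.

For the upper bound it suffices to treat $\mathcal T^h$. Fix $\eta\in C_c^\infty(U)$ with $\eta=1$ near $D$. The squared energy error of $I(\eta v)$ is $h^{2k}(\int_D\beta_x(v,v)\,dx+o(1))$ on $D$. It is $O(h^{2k+1})$ on the layers and $O((2^{-i_*}h)^{2k})$ elsewhere.

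The function $(1-\eta)v$ is the limit in $V$ of smooth functions which vanish on a fixed neighbourhood of $D$. For fixed small $h$, its distance from $V_{\mathcal T^h}$ therefore tends to zero as $i_*\to\infty$. Since $\mathcal F$ is finite-dimensional, a sufficiently large $i_*=i_*(h)$ gives the claim. $\square$

Suppose that $D$ contains disjoint cubes $D_{1,0},\dots,D_{n,0}$ with dyadic sides and dyadic centres $x_1,\dots,x_n$. Let $\Theta\ge1$, $L\ge1$ and $M\ge25$ be integers, and put

$$r=2^{2k+d},\qquad h_i=2^{-i}h,\qquad t_i=\Theta^dh_i^{2k+d},\qquad R_i=2r\Theta\min\{(i+4)^2,M\}.$$

For $i=1,\dots,L$ we subdivide

$$D_{l,i}=x_l+[-R_ih_i,R_ih_i]^d$$

into cells of side $h_i$, and we set $D_{l,L+1}=\emptyset$. Since $R_{i+1}\le\frac32R_i$, the ring $D_{l,i}\setminus D_{l,i+1}$ has width at least $R_ih_i/4\ge12r\Theta h_i$ for $i\ge1$. For small $h$ we obtain a mesh $\mathcal S$. The number of subdivided cells of $\mathcal T^h$ does not depend on $h$, $L$ or $M$.

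A *site* of type $(l,i)$ is a cube $P$ made of $\Theta^d$ cells of side $h_i$, such that $3P$ lies in the closure of $D_{l,i}\setminus D_{l,i+1}$. We fix a family of sites for which the cubes $3P$ have disjoint interiors. It contains $4r$ sites of each type with $1\le i\le L$. For small $h$ it contains at least $\frac12|D_{l,0}|(3\Theta h)^{-d}$ sites of type $(l,0)$.

To *refine a site* means to subdivide each of its cells once. Refining any set of sites gives a mesh $\mathcal T$ with

$$\#\mathcal T\le2^d\,\#\mathcal T^h+nL\,(8r\Theta M)^d. \tag{3.1}$$

Let $\mathcal T'$ arise from such a mesh $\mathcal T$ by refining one further site $P$, of type $(l,i)$. We shall need the estimate

$$\|\Gamma_{\mathcal T}-\Gamma_{\mathcal T'}-t_i\vartheta_{x_P}\|\le\varepsilon t_i\qquad\text{for all such }\mathcal T\text{ and }P, \tag{3.2}$$

with a suitable field of forms $\vartheta_x$.

**Proposition 3.1.** *Assume (H2). Let $\vartheta_x$ be continuous on $U$, and let the vectors $g(x)=\Phi'(0)\vartheta_x$ span $\mathbb R^n$. Then there are $D$, cubes $D_{l,0}$ and $\varepsilon>0$ with the following property. For each $\Theta$ and all sufficiently small $h$, independently of $L$ and $M$, estimate (3.2) implies that refining a suitable set of sites gives $|F(\mathcal T)|\lesssim t_L$.*

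**Proof.** After shrinking $U$ we may assume that $\mu$ and $g$ are uniformly continuous. By (H2) there is $c_0>0$ with $\int_U(\mu\cdot p)_+\,dx\ge2c_0|p|$ for all $p$. Choose dyadic points $x_l\in U$ such that the vectors $g_l=g(x_l)$ form a basis. We write $F^l$ for the coordinates of $F$ in this basis, and $|F|_*=\max_l|F^l|$. Put $\varepsilon_1=1/(4rn)$.

Take small disjoint cubes $D_{l,0}\subset U$ of equal size, on which $|g-g_l|_*\le\varepsilon_1/2$. Set

$$\delta=3^{-d}|D_{l,0}|/(16r),\qquad U'=U\setminus\textstyle\bigcup_lD_{l,0}.$$

The compact convex set $\{\int_{U'}\theta\mu\,dx:0\le\theta\le1\}$ has the support function $\int_{U'}(\mu\cdot p)_+\,dx$. If the cubes are small, this is at least $c_0|p|$, so the set contains the ball of radius $c_0$. For small cubes it thus contains the vector

$$3\delta\sum_lg_l-\sum_l\int_{D_{l,0}}\mu\,dx.$$

The corresponding $\theta$ is a weak-$*$ limit of indicator functions of finite unions of dyadic cubes in $U'$. Adding such a union to the $D_{l,0}$, we obtain $D$ with

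$$\Big|\int_D\mu\,dx-3\delta\sum_lg_l\Big|_*\le\delta/2.$$

Let $T_1=\delta h^{2k}$. By Lemma 3.1, for small $h$,

$$2T_1\le F^l(\mathcal S)\le4T_1\qquad\text{for all }l. \tag{3.3}$$

All refinements of $\mathcal T^h$ satisfy $\|\Gamma_{\mathcal T}\|\lesssim h^{2k}$, and $\Phi$ is a polynomial. For small $\varepsilon$ and $h$, estimate (3.2) therefore gives

$$|F(\mathcal T')-F(\mathcal T)+t_ig_l|_*\le\varepsilon_1t_i. \tag{3.4}$$

For small $h$ we have $T_1\ge2t_0$. Choose targets which decrease from $T_1$ to $t_0$ by factors in $[2,4]$, and continue with $t_1,\dots,t_L$. Consecutive targets have a ratio in $[2,r]$. Starting from $\mathcal S$, perform the following round for each target $T$.

1. If $T\ge t_0$, put $i=0$. Otherwise let $i$ be the index with $T=t_i$.
2. With the current value of $F$, compute $s_l=\lfloor(F^l-2T)/t_i\rfloor$ for all $l$.
3. For each $l$, refine $s_l$ unused sites of type $(l,i)$.

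We claim that $F^l\in[2T,4rT]$ before each round and $F^l\in[T,4T]$ after it. Before the first round this follows from (3.3). If it holds before a round, then $0\le s_lt_i\le4rT$ and $F^l-s_lt_i\in[2T,3T]$. By (3.4), the new coordinate differs from this number by at most $\varepsilon_1\cdot4rnT=T$. So it lies in $[T,4T]$. For the next target $T'$ we have $[T,4T]\subset[2T',4rT']$, which proves the claim.

There are enough sites. For $i\ge1$ there is a single round, with $s_l\le4r$. The rounds with $i=0$ together use at most $8rT_1/t_0=\frac12|D_{l,0}|(3\Theta h)^{-d}$ sites of type $(l,0)$. After the last round, $|F|_*\le4t_L$. $\square$

## 4. THE CASE OF MULTILINEAR ELEMENTS

The difficulty in (3.2) is uniformity in $i$. A site may be exponentially small, while the Galerkin error elsewhere remains of fixed size. For $k=1$ the effect of refining an isolated cell does not depend on that error.

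**Theorem 4.1.** *Let $k=1$ and assume (H1), (H2) and (H3). There are $c>0$, depending only on $d$, and $c_1$, depending on the data, such that*

$$\mathcal E_N\le c_1\exp(-cN/n).$$

**Proof.** Take $\Theta=1$ and $M=25$. A site $P$ is then a single cell, and all cells touching it have the same size. Every function in $V_{\mathcal T'}$ is therefore multilinear on each face of $P$. It follows that $V_{\mathcal T'}=V_{\mathcal T}\oplus\mathbb R\phi$, where $\phi\in H_0^1(P)$ is the hat function of the centre of $P$.

Multilinear functions are harmonic, so this sum is $a$-orthogonal. Hence

$$(\Gamma_{\mathcal T}-\Gamma_{\mathcal T'})(v,v)=\frac{a(v,\phi)^2}{a(\phi,\phi)}=\frac{\big(\int_P\phi\,\Delta v\,dx\big)^2}{\|\nabla\phi\|_P^2}.$$

Here $\phi\ge0$, $\int_P\phi\,dx=(h_i/2)^d$ and $\|\nabla\phi\|_P^2=4d\,3^{1-d}h_i^{d-2}$. By uniform continuity of $\Delta v$ on $D$, estimate (3.2) holds for any given $\varepsilon$ and small $h$, with

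$$\vartheta_x=\frac{3^{d-1}}{4^{d+1}d}\,\sigma_x.$$

By (H3), Proposition 3.1 applies. Fix $h$ accordingly. For every $L$ we obtain a mesh with at most $2^d\#\mathcal T^h+(200r)^dnL$ cells. By Proposition 2.1 it satisfies $|q-q_{\mathcal T}|\lesssim t_0r^{-L}$. This is the assertion with $c=(200r)^{-d}\log r$. $\square$

## 5. THE CASE OF ARBITRARY DEGREE

Without (H3), or for $k\ge2$, we refine blocks of cells. Their effect does depend on the error generated elsewhere. Near the block this error is almost harmonic, and the growth of $R_i$ keeps it under control.

Let $E\subset\Omega$ be a cube of side $2\varrho$. Denote by $\epsilon(E)$ the largest side of a cell meeting $E$, divided by $\varrho$. We call $e=v-v_h$ a *local Galerkin error* on $E$ if $v\in C^{k+1}(E)$, the function $v_h$ is continuous and piecewise $\mathbb Q_k$ on $E$, and $a(e,\varphi)=0$ for all $\varphi\in V_{\mathcal T}$ supported in $E$. Put

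$$X(e,E)=\varrho^{-k-d/2}\min_\psi\|\nabla(e-\psi)\|_E,$$

where $\psi$ runs over the harmonic polynomials of degree at most $k$. In the next two lemmas, $\epsilon_0>0$ and all constants depend only on $d$ and $k$.

**Lemma 5.1.** *Let $e$ be a local Galerkin error on $E$, and let $\epsilon=\epsilon(E)\le\epsilon_0$. Then there is a harmonic function $H$ on $\frac12E$ with*

$$\varrho^{-k-d/2}\|\nabla(e-H)\|_{\frac12E}\lesssim\epsilon^k|v|_{k+1,E}+\epsilon X(e,E).$$

**Proof.** Scale to $\varrho=1$ and add the minimizing $\psi$ to $v_h$, so that $X:=X(e,E)=\|\nabla e\|_E$. Let $\eta$ be smooth, supported in $\frac{15}{16}E$ and equal to one on $\frac78E$. Define $e_0\in H_0^1(E)$ by

$$a(e_0,\varphi)=a(e,\eta\varphi)\qquad\forall\varphi\in H_0^1(E).$$

Then $\|\nabla e_0\|_E\lesssim X$. The function $H=e-e_0$ is harmonic inside $\frac78E$, so $|H|_{k+1,\frac{13}{16}E}\lesssim X$. Let $\varphi\in H^2(E)\cap H_0^1(E)$ solve $-\Delta\varphi=e_0$. Then

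$$\|e_0\|_E^2=a\big(e,\eta\varphi-I(\eta\varphi)\big)\lesssim\epsilon X\|e_0\|_E.$$

On $\frac34E$ write $e_0=\xi+e_h$, with $\xi=(v-H)-I(v-H)$ and $e_h=I(v-H)-v_h$. The preceding bounds and the interpolation estimate give

$$Z:=\|e_h\|_{\frac34E}+\|\nabla\xi\|_{\frac34E}\lesssim\epsilon^k|v|_{k+1,E}+\epsilon X.$$

To bound $\nabla e_h$ we argue as in [6]. Let $0\le\omega\le1$ be smooth, supported in $\frac58E$ and equal to one on $\frac12E$. Put $Y=\|\omega\nabla e_h\|_E$ and $\theta=\omega^2e_h-I(\omega^2e_h)$.

On a cell $K$, the function $\theta$ is unchanged if $\omega^2$ is replaced by $\omega^2-\omega_K^2$, where $\omega_K=\min_K\omega$. On $\tilde K$ we have

$$h_K^{-1}|\omega^2-\omega_K^2|+|\nabla\omega^2|\lesssim\omega_K+h_K.$$

Stability of $I$ and inverse inequalities thus give $\|\nabla\theta\|_K\lesssim(\omega_K+h_K)\|e_h\|_{\tilde K}$. We also have $a(e_0,I(\omega^2e_h))=0$. Using $h_K\|\nabla e_h\|_K\lesssim\|e_h\|_K$, we find

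$$a(e_h,\omega^2e_h)=a(e_h,\theta)-a(\xi,\omega^2e_h-\theta)\lesssim(Y+Z)Z.$$

The left side differs from $Y^2$ by $O(YZ)$. Hence $Y\lesssim Z$ and $\|\nabla e_0\|_{\frac12E}\lesssim Z$. $\square$

**Lemma 5.2.** *Let $e$ be a local Galerkin error on $E_0$, and let $E_\nu=2^{-\nu}E_0$ for $0\le\nu\le\bar\nu$. If $\bar\epsilon:=\sum_\nu\epsilon(E_\nu)\le\epsilon_0$, then*

$$X(e,E_{\bar\nu})\lesssim X(e,E_0)+\bar\epsilon^{\,k}|v|_{k+1,E_0}.$$

**Proof.** Write $X_\nu=X(e,E_\nu)$ and $\delta_\nu=\epsilon(E_\nu)^k|v|_{k+1,E_0}+\epsilon(E_\nu)X_\nu$. Let $H_\nu$ be the harmonic function on $E_{\nu+1}$ given by Lemma 5.1. Interior estimates for harmonic functions yield

$$|H_0|_{k+1,E_2}\lesssim X_0+\delta_0,\qquad|H_\nu-H_{\nu-1}|_{k+1,E_{\nu+2}}\lesssim\delta_\nu+\delta_{\nu-1}.$$

The Taylor polynomial of degree $k$ of $H_\nu$ is harmonic. Taking it as $\psi$, we obtain

$$X_{\nu+2}\lesssim\delta_\nu+|H_\nu|_{k+1,E_{\nu+2}}\lesssim X_0+\delta_0+\dots+\delta_\nu.$$

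Together with $X_1\lesssim X_0$, this gives

$$\max_\nu X_\nu\lesssim X_0+\bar\epsilon^{\,k}|v|_{k+1,E_0}+\bar\epsilon\max_\nu X_\nu.$$

For small $\epsilon_0$ the last term is absorbed. $\square$

**Theorem 5.1.** *Let $k\ge1$ and assume (H1) and (H2). There are $c,c_1>0$, depending on the data, such that*

$$\mathcal E_N\le c_1\exp\big(-cN^{1/(d+1)}\big).$$

**Proof.** Take $M=L\ge25$ and $\vartheta_x=(1-4^{-k})\beta_x$. By (H2) the vectors $\Phi'(0)\vartheta_x$ span $\mathbb R^n$. Let $D$, $D_{l,0}$ and $\varepsilon$ be given by Proposition 3.1. We verify (3.2) for large $\Theta$ and then small $h$.

Let $P$ be an unrefined site of type $(l,i)$. Let $v\in\mathcal F$ be a unit vector and $e=v-\Pi_{\mathcal T}v$. Below, $o(1)$ refers to $h\to0$ for fixed $\Theta$, uniformly in $v$, $P$, $\mathcal T$ and $L$.

We first estimate $X(e,3P)$. Double the cube $E_{\bar\nu}=3P$ repeatedly to reach a cube $E_0$ whose side is comparable to a fixed number. This number is chosen so small that $E_0$ stays in a fixed compact subset of $U$. The largest cell meeting $E_\nu$ has side $h_{i'}$ for some $0\le i'\le i$.

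The indices $\nu$ with $i'\ge i-1$ contribute at most $3/\Theta$ to $\bar\epsilon$, by a geometric sum. If $i'\le i-2$, then $E_\nu$ reaches from $x_P\in D_{l,i'+2}$ to the boundary of $D_{l,i'+1}$. Its half side is therefore at least $R_{i'+1}h_{i'}/8$. The indices $\nu$ belonging to this $i'$ contribute at most $16/R_{i'+1}$. Since $M=L$ and $r\ge16$,

$$\bar\epsilon\le\frac3\Theta+\sum_{i'=1}^L\frac{16}{R_{i'}}\le\frac3\Theta+\frac{16}{r\Theta}\le\frac4\Theta.$$

Moreover $X(e,E_0)\lesssim\|\nabla e\|_\Omega\lesssim h^k$. For large $\Theta$ and $h\le1/\Theta$, Lemma 5.2 gives

$$X(e,3P)\lesssim\Theta^{-k}. \tag{5.1}$$

Next we identify $e$ on $P$. Let $\pi$ be the Taylor polynomial of $v$ of degree $k+1$ at $x_P$. Let $\chi$ and $\chi'$ be its cellwise interpolation errors on the uniform grids of side $h_i$ and $h_i/2$. By (2.2), $e-\chi$ is a local Galerkin error on $3P$, with smooth part $v-\pi$.

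We have $|v-\pi|_{k+1,3P}=o(1)$, and $X(e-\chi,3P)\lesssim\Theta^{-k}$ by (5.1) and (2.2). Recall that $t_i=h_i^{2k}|P|$. Lemma 5.1 provides a harmonic $H$ with

$$\|\nabla(e-\chi-H)\|_P\lesssim\big(\Theta^{-1}+o(1)\big)\,t_i^{1/2}. \tag{5.2}$$

Now let $\varphi\in V_{\mathcal T'}$. Replace it on each old cell $K\subset P$ by $I_K\varphi$, and call the result $\varphi_c$. The cells surrounding $P$ are unrefined, so $\varphi_c\in V_{\mathcal T}$ and $\varphi-\varphi_c\in H_0^1(P)$. By scaling, $\|\nabla(\varphi-\varphi_c)\|_P\lesssim\|\nabla\varphi\|_P$.

We have $a(e,\varphi)=a(e-H,\varphi-\varphi_c)$. By (2.2), both $(\nabla\chi,\nabla\varphi_c)_P$ and $(\nabla\chi',\nabla\varphi)_P$ vanish. With $\hat\chi=\chi-\chi'$, estimate (5.2) thus gives

$$|a(e,\varphi)-(\nabla\hat\chi,\nabla\varphi)_P|\lesssim\big(\Theta^{-1}+o(1)\big)\,t_i^{1/2}\|\nabla\varphi\|_\Omega. \tag{5.3}$$

The function $\hat\chi$ is continuous and piecewise $\mathbb Q_k$ on the refined site, and $|\hat\chi|\lesssim h_i^{k+1}$. By (2.2),

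$$\|\nabla\hat\chi\|_P^2=\|\nabla\chi\|_P^2-\|\nabla\chi'\|_P^2=t_i\,\vartheta_{x_P}(v,v).$$

Set its nodal values on $\partial P$ to zero and extend by zero. This gives $\hat\chi_0\in V_{\mathcal T'}$ with $\|\nabla(\hat\chi-\hat\chi_0)\|_P\lesssim\Theta^{-1/2}t_i^{1/2}$. In (5.3) we use the Cauchy–Schwarz inequality for an upper bound and $\varphi=\hat\chi_0$ for a lower bound. The result is

$$\big((\Gamma_{\mathcal T}-\Gamma_{\mathcal T'})(v,v)\big)^{1/2}=\sup_{\varphi\in V_{\mathcal T'}\setminus\{0\}}\frac{a(e,\varphi)}{\|\nabla\varphi\|_\Omega}=t_i^{1/2}\Big(\vartheta_{x_P}(v,v)^{1/2}+O(\Theta^{-1/2})+o(1)\Big).$$

This proves (3.2).

Fix $\Theta$ and $h$. For every $L\ge25$, Propositions 3.1 and 2.1 give a mesh with control error $O(r^{-L})$. By (3.1) it has $O(L^{d+1})$ cells. $\square$

**Remark 5.1.** In both theorems, a fixed set of cells of side $h$ remains unrefined for all $L$. The control therefore converges, while state and adjoint do not, unless they are polynomials on these cells.

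**Remark 5.2.** The bounds on $F$ use only that $\mathcal F$ is finite-dimensional and locally smooth, and that $\Phi$ is a polynomial map with $\Phi(0)=0$. Under the corresponding hypotheses, they apply equally to the errors in finitely many linear goal functionals.

## 6. LOWER BOUNDS

In this section $Q_{ad}=\mathbb R^n$. We assume that no $\zeta_\tau$ with $\tau\ne0$ is locally a $\mathbb Q_k$ polynomial throughout $U$. Equivalently:

$$\text{for every }\tau\ne0\text{ there is }x\in U\text{ with }\beta_x(\zeta_\tau,\zeta_\tau)>0. \tag{H4}$$

**Lemma 6.1.** *Under (H4), $\Gamma_{\mathcal T}(\zeta_\tau,\zeta_\tau)\gtrsim(\#\mathcal T)^{-2k/d}|\tau|^2$ for all meshes. The same bound holds for any single $v\in\mathcal F$ with $\beta_x(v,v)\not\equiv0$.*

**Proof.** Let $|\tau|=1$. By compactness and (2.3), there is a dyadic cube $E\subset U$, of size independent of $\tau$, such that

$$\min_{\varphi\in\mathbb Q_k}\|\nabla(\zeta_\tau-\varphi)\|_K^2\gtrsim|K|^{1+2k/d}$$

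for all dyadic $K\subset E$. The mesh cuts $E$ into at most $\#\mathcal T$ dyadic cubes. Summation and Jensen's inequality give the claim. The argument for $v$ is the same. $\square$

**Example 6.1.** Let $n=m=1$, $B=C^*$, $f=0$, $\alpha=0$ and $b\ne0$, and assume (H4). Then $q=b/G$ and $q_{\mathcal T}=b/(G-\Gamma_{\mathcal T}(\zeta_1,\zeta_1))$. Lemma 6.1 gives $\mathcal E_N\gtrsim N^{-2k/d}$. Thus (H2) cannot be omitted.

**Theorem 6.1.** *Let $Q_{ad}=\mathbb R^n$, let $G$ be injective and assume (H4). Replace the source $f$ by $f+C^*\tau$. Then, for Lebesgue almost every $(\tau,b)\in\mathbb R^m\times\mathbb R^m$,*

$$\mathcal E_N\ge5^{-N/n}\qquad\text{for all sufficiently large }N.$$

**Proof.** Fix $b$, and consider the source $f+C^*\tau$ with the target $b+C\zeta_\tau$. Then $q$ and $z$ do not depend on $\tau$, and the optimal state is $u+\zeta_\tau$. By the definition of $\Phi$,

$$F_\tau(\mathcal T)=F_0(\mathcal T)+G_{\mathcal T}^T\,\Gamma_{\mathcal T}(\zeta_\tau,\zeta).$$

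Let $\#\mathcal T=N$. By Lemma 6.1 and the uniform injectivity of $G_{\mathcal T}$, the linear part of this affine map has $n$ singular values $\gtrsim N^{-2k/d}$. By (2.1), the $\tau$ in a fixed ball for which $|q-q_{\mathcal T}|<5^{-N/n}$ form a set of measure $\lesssim5^{-N}N^{2kn/d}$.

A mesh with $N$ cells is a forest with fewer than $2N$ nodes. It is determined by recording, in depth-first order, which nodes are subdivided. Hence there are at most $4^N$ such meshes, and the sum of the above measures over all meshes is finite.

By the Borel–Cantelli lemma, for almost every $\tau$ only finitely many meshes satisfy $|q-q_{\mathcal T}|<5^{-\#\mathcal T/n}$. For almost every $\tau$, none of the countably many meshes has error zero. This gives the bound for large $N$. The map $(\tau,b)\mapsto(\tau,b+C\zeta_\tau)$ preserves measure, so Fubini's theorem completes the proof. $\square$

**Corollary 6.1.** *Let $k=1$ and $Q_{ad}=\mathbb R^n$, and let $G$ be injective. Suppose that (H2)–(H4) hold for the data $(f,b_0)$. For almost every $(\tau,b)$ near $(0,b_0)$, the problem with data $(f+C^*\tau,b)$ satisfies*

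$$5^{-N/n}\le\mathcal E_N\le c_1\exp(-c(d)N/n)\qquad\text{for all large }N.$$

*This applies to Example 2.2 for every $n$.*

**Proof.** The densities $\mu$ and $\lambda$ depend continuously on $(\tau,b)$, so (H2) and (H3) hold near $(0,b_0)$. Apply Theorems 4.1 and 6.1. In Example 2.2, (H4) holds because $\Delta\zeta_\tau\not\equiv0$ for $\tau\ne0$. $\square$

## 7. CONCLUSIONS

For finitely many controls and measurements, the signs which are discarded in the usual marking strategies can change the type of convergence. Under (H2), the best control error decays faster than any power of the number of cells, although the polynomial degree is fixed. In the setting of Corollary 6.1, its logarithm is exactly of order $-N/n$. An adaptive method which is optimal with respect to the control error itself would have to match this decay. Optimality for a product of estimators is thus a much weaker property.

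Our procedure evaluates $F$, which involves the exact solution, as do the exact weights in [1]. The constants are large, and we claim no saving in work. We have not decided whether the exponent $1/(d+1)$ in Theorem 5.1 can be replaced by one. Conforming bisection meshes and infinite-dimensional controls are not covered.
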